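# Binary and Ternary Quantization Need $\Theta(\mu^{-5/2})$ Weak Features to Enhance Discrimination

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Chen and Li showed that binary and ternary quantization can increase the discrimination of a standardized Gaussian feature with class means $\pm\mu$. Their criteria require strong features, numerically $\mu>0.76$ and $\mu>0.66$. We determine how far this requirement can be lowered for Fisher's discrimination of a vector of $n$ features, each of strength at most $\mu$, quantized with a common threshold. Correlation makes enhancement possible for arbitrarily small $\mu$, and the least dimension in which it occurs is $\Theta(\mu^{-5/2})$. The lower bound holds for every covariance matrix and every threshold. We also find the largest relative gain up to constant factors. It is $(n\mu^5)^{4/5}$ until $n=\mu^{-5}$, and $\max_{k\ge1}(n\mu^{4k+1})^{k/(k+1)}$ in every larger polynomial range of $n$. With a separate threshold for each coordinate, $O(\mu^{-3/2})$ features suffice.

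## 1 Introduction

Quantized features are often passed to a linear classifier, so it is natural to assess a quantizer by the ratio of inter-class to intra-class scatter (Fisher, 1936). Lu, Chen and Li (2025) found that binary and ternary quantization can increase this ratio. They considered one standardized feature with class distributions $N(\pm\mu,1-\mu^2)$. Numerically, their criteria can be met when $\mu>0.76$ in the binary case and $\mu>0.66$ in the ternary case.

Such a feature already classifies with about 80% accuracy or more on its own. In high-dimensional data, one expects most coordinates to be much weaker. Lu, Chen and Li pass from scalars to vectors on the premise that the discrimination of a vector follows that of its coordinates. For Fisher's criterion this is justified when the coordinates are independent within each class, and weak features then cannot be enhanced in any dimension.

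We show that correlation changes the answer, and we determine by how much. In dimension $n$, the required strength falls to order $n^{-2/5}$, and no covariance matrix or common threshold lowers it further. We also obtain matching upper and lower bounds for the size of the gain. Both results rest on one inequality, which says that a weighted sum of quantized weak features can realize a nonlinear function of the discriminant only by adding a definite amount of noise.

Several lines of earlier work are related. Quantizer design for detection goes back at least to Poor and Thomas (1977), and Picinbono (1995) discusses the closely related deflection criterion. Our constructions average noisy threshold units to obtain a smooth nonlinearity. This idea comes from stochastic resonance (Stocks, 2000; Patel and Kosko, 2010), where arrays of nonlinear units with signal-to-noise gain above one have been reported (Duan et al., 2006). Combining rescaled copies of a smooth function into a polynomial is standard in approximation theory (Pinkus, 1999). Our impossibility proof uses Vybíral's (2020) strengthening of the Schur product theorem. More recently, Xiao (2026) studied the role of covariance in binary quantization of embeddings, and Chen and Yang (2026) studied clustering from dithered one-bit data. To our knowledge, neither the critical dimension nor the largest gain has been determined before.

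## 2 Problem Formulation

### 2.1 Quantization functions

We use the quantizers of Lu, Chen and Li:
$$f_b(x;\tau)=\mathbf 1\{x>\tau\}\quad(\tau\in\mathbb R),\qquad f_t(x;\tau)=\mathbf 1\{x>\tau\}-\mathbf 1\{x<-\tau\}\quad(\tau\ge0).$$
As in their experiments, they act coordinatewise with a common threshold. The only exception is Theorem 5.

### 2.2 Data distributions

The label $S$ is uniform on $\{\pm1\}$. Given $S$, the feature vector is $\mathbf Z\sim N(S\boldsymbol\mu,\Sigma)$, with $\boldsymbol\mu\ne0$ and $\Sigma$ positive definite. Each coordinate is standardized, so $\mu_i^2+\Sigma_{ii}=1$. Let $\mathcal M(n,\mu)$ be the set of such models on $\mathbb R^n$ with $\max_i|\mu_i|\le\mu$.

**Property 1 (Canonical form).** *Put $J=\boldsymbol\mu^\top\Sigma^{-1}\boldsymbol\mu$, $m=\sqrt{J/(1+J)}$, $\sigma^2=1-m^2$ and $T=\boldsymbol\mu^\top\Sigma^{-1}\mathbf Z/\sqrt{J(1+J)}$. Then $T\mid S\sim N(mS,\sigma^2)$, and*
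$$Z_i=\delta_iT+\bar\delta_iU_i,\qquad \delta_i=\mu_i/m,\qquad \bar\delta_i=\sqrt{1-\delta_i^2},$$
*where the $U_i$ are jointly Gaussian standard normal variables, independent of $(S,T)$. Moreover, $E[S\mid\mathbf Z]=\eta(T):=\tanh(mT/\sigma^2)$.*

Indeed, given $S$, the vector $(Z_i-\delta_iT)_i$ is centered, is uncorrelated with $T$, and has a covariance that does not depend on $S$. The last statement is Bayes' rule.

### 2.3 Feature discrimination

**Definition 2 (Fisher's discrimination).** For a scalar $V$, let $J(V)=\operatorname{Var}(E[V\mid S])/E\operatorname{Var}(V\mid S)$. For a vector, let $J(\mathbf V)=\max_{w\ne0}J(w^\top\mathbf V)$.

For scalars, the discrimination $D$ of Lu, Chen and Li equals $J(V)+\frac12$. For the original data, $J(\mathbf Z)$ is the number $J$ of Property 1. We write $J_b$ and $J_t$ for the discrimination of the two quantized vectors.

The squared correlation of $V$ with $S$ is $J(V)/(1+J(V))$. Therefore
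$$\min_{w_0,w}E(S-w_0-w^\top\mathbf V)^2=\frac1{1+J(\mathbf V)}.\tag{1}$$

### 2.4 Goal

We seek the dimensions in which enhancement is possible, and the largest relative gains
$$\Gamma_b(n,\mu)=\sup\frac{J_b-J}{J},\qquad \Gamma_t(n,\mu)=\sup\frac{J_t-J}{J}.$$
The suprema run over $\mathcal M(n,\mu)$ and all thresholds.

## 3 Discrimination Analysis

### 3.1 Theoretical results

There are absolute constants $c_0,C_0,\mu_0>0$ such that the following three theorems hold for $0<\mu\le\mu_0$. The proofs are in Appendix A.

**Theorem 3 (Critical dimension).**

*(a) If $n\le c_0\mu^{-5/2}$, then $J_b<J$ and $J_t<J$ for every model in $\mathcal M(n,\mu)$ and every threshold.*

*(b) If $n\ge C_0\mu^{-5/2}$, then some model in $\mathcal M(n,\mu)$ has $J_b=J_t>J$ at $\tau=0$.*

**Theorem 4 (Largest gain).** *Let $\Gamma$ be either $\Gamma_b$ or $\Gamma_t$.*

*(a) If $C_0\mu^{-5/2}\le n\le\mu^{-5}$, then, up to absolute constant factors,*
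$$\Gamma(n,\mu)\asymp(n\mu^5)^{4/5}.$$

*(b) If $\mu^{-5}\le n\le\mu^{-A}$, then, up to factors depending only on $A$,*
$$\Gamma(n,\mu)\asymp\max_{k=1,2,\dots}\,(n\mu^{4k+1})^{k/(k+1)}.$$

*(c) For fixed $\mu$ and $n\to\infty$, we have $\Gamma(n,\mu)=n^{1+o(1)}$.*

**Theorem 5 (Individual thresholds).** *Suppose each coordinate may have its own binary threshold. If $n\ge C_0\mu^{-3/2}$, then $J_b>J$ for some model in $\mathcal M(n,\mu)$ and some thresholds.*

**Remarks.**

1. All rates in Theorem 4 are attained at $\tau=0$. A third level and a tuned common threshold therefore improve (a) and (b) by at most a constant factor.
2. The rate in Theorem 4(b) is $\sqrt{n\mu^5}$ up to $n=\mu^{-21}$. In general, the maximizing index passes from $k$ to $k+1$ at $n=\mu^{-(2k+1)(2k+5)}$.
3. Lu, Chen and Li suggest that individual thresholds might give higher discrimination. Theorems 3 and 5 show that they lower the exponent of the critical dimension. We do not know whether the exponent $3/2$ is optimal.
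4. By (1), enhancement means a smaller squared error for the best linear prediction of the label. It does not mean a smaller Bayes classification error, which quantization cannot reduce.

### 3.2 A numerical example

The models used to prove the theorems are nearly singular. The following example shows that the phenomenon itself does not require this.

Let all $\mu_i=\mu$, let all within-class correlations equal $\rho$, and take $\tau=0$. Put $s=\mu/\sqrt{1-\mu^2}$. Within a class, the signs of the features have mean $\pm\alpha$, where $\alpha=2\Phi(s)-1$. By Plackett's (1954) formula, their pairwise covariance is
$$v=\frac2\pi\int_0^\rho\frac{e^{-s^2/(1+r)}}{\sqrt{1-r^2}}\,dr.$$
Equal weights are optimal before and after quantization, so
$$J=\frac{ns^2}{1+(n-1)\rho},\qquad J_b=\frac{n\alpha^2}{1-\alpha^2+(n-1)v}.$$
Thus $J_b>J$ exactly when
$$(n-1)\left(\rho\alpha^2/s^2-v\right)>1-\alpha^2-\alpha^2/s^2.$$
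For $\rho=O(\mu)$, the second factor on the left is $\frac2\pi\rho\left(\frac23\mu^2-\frac16\rho^2\right)+O(\mu^4)$, and the right side tends to $1-2/\pi$. With $\rho=2\mu/\sqrt3$, enhancement therefore begins at
$$n\sim\tfrac{9\sqrt3}{16}(\pi-2)\,\mu^{-3}\approx1.11\,\mu^{-3}.$$
For $s=0.1$ and $\rho=0.11$, the exact condition gives $n\approx1250$. Each feature in this case has an accuracy of only 54%.

## 4 Conclusion

Binary and ternary quantization can enhance Fisher's discrimination of arbitrarily weak Gaussian features, provided that the features are suitably correlated. With a common threshold, any gain requires order $\mu^{-5/2}$ features, and a fixed relative gain requires order $\mu^{-5}$. Both orders are attained. The critical dimension for individual thresholds remains open.

## References

- J. Chen and Y. Yang. One-bit clustering for two component sub-Gaussian mixture models. arXiv:2606.21873, 2026.
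- F. Duan, F. Chapeau-Blondeau and D. Abbott. Noise-enhanced SNR gain in parallel array of bistable oscillators. *Electronics Letters*, 42(17):1008–1009, 2006.
- R. A. Fisher. The use of multiple measurements in taxonomic problems. *Annals of Eugenics*, 7:179–188, 1936.
- R. M. Gray and D. L. Neuhoff. Quantization. *IEEE Trans. Inform. Theory*, 44:2325–2383, 1998.
- W. Lu, M. Chen and W. Li. Binary and ternary quantization can enhance feature discrimination. arXiv:2504.13792, 2025.
- A. Patel and B. Kosko. Optimal mean-square noise benefits in quantizer-array linear estimation. *IEEE Signal Process. Lett.*, 17(12), 2010.
- B. Picinbono. On deflection as a performance criterion in detection. *IEEE Trans. Aerosp. Electron. Syst.*, 31, 1995.
- A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 8:143–195, 1999.
- R. L. Plackett. A reduction formula for normal multivariate integrals. *Biometrika*, 41:351–360, 1954.
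- H. V. Poor and J. B. Thomas. Applications of Ali–Silvey distance measures in the design of generalized quantizers for binary decision systems. *IEEE Trans. Commun.*, 25:893–900, 1977.
- N. G. Stocks. Suprathreshold stochastic resonance in multilevel threshold systems. *Phys. Rev. Lett.*, 84:2310, 2000.
- J. Vybíral. A variant of Schur's product theorem and its applications. *Adv. Math.*, 368, 2020. arXiv:1909.11726.
- W. Xiao. Covariance structure and coordinate heterogeneity govern binary quantization of contrastive embeddings. arXiv:2605.17524, 2026.

## Appendix A. Proofs for Section 3

Throughout, $\|\cdot\|$ is the $L^2$ norm, and $U,G$ are standard normal variables independent of everything else. The constants $c,C>0$ may change from line to line and are absolute unless stated otherwise. We take $\mu_0\le1/20$.

### A.1 Preliminaries

The pair $(S,\mathbf Z)$ has the same law as $(-S,-\mathbf Z)$. Replacing a predictor of $S$ by its odd part therefore cannot increase its squared error. The odd part of $f_b(\cdot;\tau)$ is $\frac12f_t(\cdot;|\tau|)$ almost everywhere. By (1), $J_b(\tau)\le J_t(|\tau|)$, with equality at $\tau=0$. So it suffices to prove upper bounds for $q=f_t(\cdot;\tau)$ and lower bounds for the sign function.

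Let $h_k$ be the orthonormal Hermite polynomials. We use
$$Eh_k\big(rt+\sqrt{1-r^2}\,U\big)=r^kh_k(t),\qquad |h_k(t)|\le2\cdot3^{k/2}e^{t^2/8}.\tag{2}$$
The inequality follows from Mehler's formula $\sum_kr^kh_k(t)^2=(1-r^2)^{-1/2}e^{rt^2/(1+r)}$ at $r=1/3$. It gives $\|h_k(T)\|\le C3^{k/2}$, uniformly in $m$.

Given $S=1$, we may write $T=m+\sigma G$ and $S-mT=\sigma^2-m\sigma G$. For odd $k$, symmetry, Gaussian integration by parts and (2) give
$$E[(S-mT)h_k(T)]=\sigma^2m^k\big(h_k(1)-\sqrt k\,h_{k-1}(1)\big).\tag{3}$$
This equals $0$ for $k=1$ and $-2\sigma^2m^3/\sqrt6$ for $k=3$.

Put $\zeta=\eta(T)-mT$. Then
$$\|\zeta\|\le Cm^3\ \text{ for all }m,\qquad \|\zeta\|\ge cm^3\ \text{ for }m\le\tfrac12.\tag{4}$$
The upper bound follows from $|\tanh x-x|\le|x|^3/3$ when $m\le1/2$, and from $\|\zeta\|\le1$ otherwise. The lower bound follows from (3) with $k=3$ and the Cauchy–Schwarz inequality.

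### A.2 The noise cost of a nonlinearity

Let $f=\sum_iw_iq(Z_i)$, with arbitrary real weights. Define
$$g(t,u)=\frac12\sum_iw_i\big[q(\delta_it+\bar\delta_iu)+q(\delta_it-\bar\delta_iu)\big],$$
$$F(t)=Eg(t,U),\qquad \nu=\|f-F(T)\|.$$
By Property 1, $F(T)=E[f\mid S,T]$. The first lemma removes the unknown correlations from the problem.

**Lemma 6.** $\|g(T,U)-F(T)\|^2\le n\nu^2$.

*Proof.* Fix $t$ and expand $w_iq(\delta_it+\bar\delta_iu)=\sum_kc_{ik}h_k(u)$. With $R_{ij}=E[U_iU_j]$,
$$\operatorname{Var}(f\mid T=t)=\sum_{k\ge1}\sum_{i,j}c_{ik}c_{jk}R_{ij}^k.$$
By Schur's product theorem, every matrix $(R_{ij}^k)$ is positive semidefinite, so we may discard the odd $k$.

Vybíral (2020, Corollary 2) proved that every real positive semidefinite $n\times n$ matrix $M$ with unit diagonal satisfies $\sum_{i,j}c_ic_jM_{ij}^2\ge\frac1n(\sum_ic_i)^2$ for all $c\in\mathbb R^n$. Taking $M_{ij}=R_{ij}^{k/2}$ for each even $k$ gives
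$$\operatorname{Var}(f\mid T=t)\ge\frac1n\sum_{k\ge2\text{ even}}\Big(\sum_ic_{ik}\Big)^2=\frac1n\operatorname{Var}g(t,U).$$
Now average over $T$. ∎

**Lemma 7.** *Suppose $|\delta_i|\le\delta\le1/10$ for all $i$. Then $F=\sum_{k\text{ odd}}a_kh_k$, where, uniformly in $\tau$,*
$$|a_k|\le C(2\delta)^k\sqrt{n/\delta}\;\nu.$$

*Proof.* Let $\varphi$ be the standard normal density. The Hermite coefficients of $q$ vanish for even $k$. For odd $k$ they are $\hat q_k=2\varphi(\tau)h_{k-1}(\tau)/\sqrt k$. By (2),
$$a_k=\hat q_k\sum_iw_i\delta_i^k,\qquad \hat q_k^2\le C3^ke^{-3\tau^2/4}.\tag{5}$$
Changing the signs of both $w_i$ and $\delta_i$ affects neither $g$ nor $a_k$, so we assume $\delta_i\ge0$. Fix an odd $k$ and $t\in[\frac12,1]$.

*Step 1: the support of $g(t,\cdot)$.* Put $b_\pm(x)=(tx\pm\tau)/\sqrt{1-x^2}$. For almost every $u$,
$$g(t,u)=\frac12\sum_iw_i\Big[\mathbf 1_{(-b_-(\delta_i),\,b_+(\delta_i))}(u)+\mathbf 1_{(-b_+(\delta_i),\,b_-(\delta_i))}(u)\Big].\tag{6}$$
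Let $b=b_+(\delta)\le(\tau+\delta)(1+\delta^2)$ and $I=[(\tau-\delta)_+,b]$. Then $g(t,u)=0$ unless $|u|\in I$, and $|I|\le2\delta+\delta^2(\tau+\delta)$.

If $\tau\le1$, then $|I|<0.22$. If $\tau>1$, then $I\subset[0.9,\infty)$. In both cases $\Pr(|U|\in I)\le\frac12$. By Cauchy–Schwarz, $(Eg(t,U))^2\le\frac12Eg(t,U)^2$, so
$$Eg(t,U)^2\le2\operatorname{Var}g(t,U).\tag{7}$$

*Step 2: a test function.* We construct an even function $p$ on $[-b,b]$, with $|p|\le Ck\delta^{k-1}$, whose odd primitive $\Pi$ satisfies
$$\Pi(b_+(x))+\Pi(b_-(x))=x^k\qquad(0\le x\le\delta).\tag{8}$$

Suppose first that $\tau\ge\delta$. Put $\ell=-b_-$, so that $0\le\ell\le b_+$ on $[0,\delta]$ and $\ell(0)=b_+(0)=\tau$. We have
$$b_+'(x)=\frac{\tau x+t}{(1-x^2)^{3/2}},\qquad \ell'(x)=\frac{\tau x-t}{(1-x^2)^{3/2}}.$$
Among bounded Borel functions on $[0,b]$ that vanish on $[0,\tau]$, consider the equation
$$p(b_+(x))=\frac{kx^{k-1}(1-x^2)^{3/2}+(\tau x-t)_+\,p(\ell(x))}{\tau x+t}\qquad(0<x\le\delta).$$
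The right side defines a contraction in the supremum norm, with constant at most $\tau\delta/(\tau\delta+t)$. It preserves the ball of radius $k\delta^{k-1}/t$, so that ball contains a solution.

If $\tau x\le t$, then $\ell(x)\le\tau$ and $p(\ell(x))=0$. The positive part may therefore be dropped, and the equation reads $p(b_+)b_+'-p(\ell)\ell'=kx^{k-1}$. Extending $p$ evenly and integrating gives (8).

Suppose next that $\tau<\delta$. Substitute $x=\tanh y$. Then
$$b_\pm=\kappa\sinh(y\pm y_0),\qquad \kappa=\sqrt{t^2-\tau^2}\ge0.4,\qquad \tanh y_0=\tau/t.$$
Let $\psi(y)=\frac{d}{dy}\tanh^ky$ where $|\tanh y|\le\delta$, and let $\psi=0$ elsewhere. This function is even and has total variation at most $Ck\delta^{k-1}$. Put $\chi=\psi/2$ if $y_0=0$, and otherwise put
$$\chi(y)=\sum_{j\ge0}(-1)^j\psi\big(y-(2j+1)y_0\big).$$
The sum is finite for each $y$. Pairing consecutive terms bounds $|\chi|$ by the total variation of $\psi$.

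We have $\chi(y+y_0)+\chi(y-y_0)=\psi(y)$, and the even part of $\chi$ satisfies the same equation. The odd primitive $Q$ of this even part therefore satisfies $Q(y+y_0)+Q(y-y_0)=\tanh^ky$ for $|\tanh y|\le\delta$. Take $\Pi(u)=Q(\operatorname{arsinh}(u/\kappa))$ and $p=\Pi'$.

*Step 3: conclusion.* By (6) and (8), $\sum_iw_i\delta_i^k=\int g(t,u)p(u)\,du$. Cauchy–Schwarz and Step 1 give
$$\Big(\sum_iw_i\delta_i^k\Big)^2\le Eg(t,U)^2\int_{|u|\in I}\frac{p^2}{\varphi}\le Ck^2\delta^{2k-1}(1+\tau)e^{b^2/2}\operatorname{Var}g(t,U).$$
Since $b\le1.01(\tau+0.1)$, the quantity $(1+\tau)e^{b^2/2-3\tau^2/4}$ is bounded. Also $k^23^k\le C4^k$. Hence (5) yields
$$a_k^2\le C4^k\delta^{2k-1}\operatorname{Var}g(t,U)\qquad(\tfrac12\le t\le1).$$
Finally, $\Pr(\frac12\le T\le1)$ is positive and continuous for $m\in[0,1)$, and tends to $\frac14$ as $m\to1$. It is therefore bounded below. Integrate over this event and apply Lemma 6. ∎

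### A.3 Proof of Theorem 3(a)

From now on, $f$ is the least-squares predictor of $S$ from the $q(Z_i)$. It has no intercept, because all these variables are centered. Put
$$\varepsilon^2=\|S-f\|^2,\qquad e=f-mT,\qquad \Delta=\sigma^2-\varepsilon^2.$$
By (1), $J_t\ge J$ exactly when $\Delta\ge0$. Since $\|S-mT\|^2=\sigma^2$,
$$\Delta=2E[(S-mT)e]-\|e\|^2=2E[\zeta e]-\|e\|^2.\tag{9}$$
We also have $\|e\|^2=\nu^2+\|F(T)-mT\|^2$.

*Case 1: $m\ge10\mu$.* Lemma 7 applies with $\delta=\mu/m$. Together with (2) and (3), it gives
$$E[(S-mT)e]=\sum_{k\ge3}a_kE[(S-mT)h_k(T)]\le C\sigma^2m^3\sqrt{n\delta^5}\,\|e\|.$$
The series converges geometrically because $2\sqrt3\,\delta<0.35$. Combining this with (4) and (9), we obtain
$$\Delta\le2B\|e\|-\|e\|^2\le B^2,\qquad B=Cm^3\min\big\{1,\sigma^2\sqrt{n\delta^5}\big\}.\tag{10}$$
Lemma 7 also gives
$$\|F(T)\|\le C\sqrt{n\delta}\;\nu.\tag{11}$$
Consequently $m=\|mT\|\le C(1+\sqrt{n\delta})\|e\|$.

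If $\Delta\ge0$, then $\|e\|\le2B$, and so
$$1\le Cm^4(1+n\delta)\min\{1,n\delta^5\}\le Cm^4\big[(n\delta^5)^{4/5}+n\delta\,(n\delta^5)^{3/5}\big]\le C\mu^4n^{8/5}.$$
Thus $n\ge c\mu^{-5/2}$.

*Case 2: $m<10\mu$.* Here $m\le\frac12$, so the density of $(T,U)$ is bounded below on the disk of radius 2. In polar coordinates $(t,u)=(r\cos\theta,r\sin\theta)$, the function $g$ is a linear combination of functions $q(r\cos(\theta-\theta_j))$. Each of these satisfies
$$\int_0^{2\pi}q(r\cos(\theta-\theta_j))\cos\theta\,d\theta=4\cos\theta_j\;\omega_\tau(r),\qquad \omega_\tau(r)=\sqrt{(1-\tau^2/r^2)_+}.$$
Lemma 6 and Bessel's inequality on each circle now give
$$n\|e\|^2\ge\|g(T,U)-mT\|^2\ge cm^2\inf_{a\in\mathbb R,\ \tau\ge0}\int_0^2(a\omega_\tau(r)-r)^2r\,dr.$$
The infimum is positive. For $\tau\ge1$, the integral is at least $\frac14$. For $\tau$ in the compact interval $[0,1]$, the element $\omega_\tau$ of $L^2([0,2],r\,dr)$ is nonzero, depends continuously on $\tau$, and is never proportional to $r$.

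If $\Delta\ge0$, then (4) and (9) give $\|e\|\le2\|\zeta\|\le Cm^3$. Hence $n\ge cm^{-4}\ge c\mu^{-4}$.

In both cases, $J_t\ge J$ forces $n\ge c\mu^{-5/2}$. ∎

### A.4 Upper bounds in Theorem 4

Write $z_k=n\mu^{4k+1}$. By (1), the relative gain $(J_t-J)/J$ equals $\Delta/(m^2\varepsilon^2)$.

*Case 1: $m\le\frac12$.* We have $\varepsilon^2\ge1-E\eta(T)^2\ge1-m^2/\sigma^4\ge\frac59$. If $m\ge10\mu$, then (10) bounds the gain by
$$Cm^4\min\{1,n\delta^5\}\le C\min\{1,z_1^{4/5}\}.$$
If $m<10\mu$, then $\Delta\le\|\zeta\|^2$ bounds the gain by $C\mu^4$, which implies the same bound. This suffices for all three parts.

*Case 2: $m>\frac12$.* Now $\delta=\mu/m\le2\mu\le\frac1{10}$, and $\varepsilon^2=\nu^2+\|S-F(T)\|^2$. By (11),
$$1\le\varepsilon+\|F(T)\|\le C(1+\sqrt{n\mu})\varepsilon.$$
Since $J\ge\frac13$, this gives $J_t/J\le C(1+n\mu)$, as needed for (c).

By (10), $\Delta\le C\sigma^4z_1$. If $z_1$ is below a small absolute constant, then $\varepsilon^2\ge\sigma^2/2$, and the gain is at most $Cz_1\le Cz_1^{4/5}$. The rest of (a), with $A=5$, and all of (b) follow from the bound
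$$J_t/J\le C_A\max_{k\ge0}z_k^{k/(k+1)}\qquad(n\le\mu^{-A}).\tag{12}$$
We now prove (12), allowing constants to depend on $A$.

Fix an integer $K\ge1$ with $4K+1\ge A$, so that $z_K\le1$. Let $F_k=\sum_{j\le2k-1}a_jh_j$. Lemma 7 gives $\|(F-F_K)(T)\|\le C\sqrt{z_K}\,\varepsilon\le C\varepsilon$. As $F_K$ is odd,
$$\|1-F_K(m+\sigma G)\|=\|S-F_K(T)\|\le C\varepsilon.$$
All norms on polynomials in $G$ of degree below $2K$ are equivalent. Hence
$$|1-F_K(m)|\le C\varepsilon,\qquad |F_K^{(j)}(m)|\le C\varepsilon\sigma^{-j}\quad(j\ge1).\tag{13}$$

Let $1\le k\le K$. Every odd polynomial $P$ of degree at most $2k-1$ satisfies
$$|P(m)|\le C\max_{1\le j\le k}|P^{(j)}(m)|.\tag{14}$$
Indeed, if the right side vanishes, then $P'$ has zeros of order $k$ at both $m$ and $-m$, so $P=0$. Compactness makes the constant uniform over $m\in[\frac12,1]$.

By Lemma 7, the coefficients of $F_K-F_k$ are at most $C\sqrt{z_k}\,\varepsilon$ in absolute value. Applying (14) to $F_k$ and using (13), we get $1\le C\varepsilon(\sigma^{-k}+\sqrt{z_k})$. With $y=\sigma^{-2}\ge1$, it follows that
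$$\frac{J_t}{J}\le\frac{4\sigma^2}{\varepsilon^2}\le C\,\frac{y^k+z_k}{y}\qquad(1\le k\le K).\tag{15}$$

Let $k\ge0$ be the least integer with $y^{k+1}\ge z_{k+1}$. Then $k<K$, and (15) at $k+1$ gives $J_t/J\le Cy^k$. This proves (12) if $k=0$. Otherwise $y^k<z_k$, and (15) at $k$ gives $J_t/J\le Cz_k/y$. Since $\min\{y^k,z_k/y\}\le z_k^{k/(k+1)}$, (12) follows. ∎

### A.5 Proof of Theorem 3(b) and the lower bounds in Theorem 4

In the constructions, we choose $m\in(0,1)$ and let $T$ be a latent variable with $T\mid S\sim N(mS,\sigma^2)$, where $\sigma^2=1-m^2$. Each feature will be a multiple of $T$ plus Gaussian noise independent of $(S,T)$. The same is then true of every projection, so $J\le m^2/\sigma^2$. Moreover, every square-integrable function $f$ of the features satisfies
$$\|S-f\|^2=\sigma^2-\|\zeta\|^2+\|f-\eta(T)\|^2.\tag{16}$$

**Lemma 8.** *Let $n\ge2K+2$, $0<\delta\le1$ and $m\delta\le\mu$. Let $P(t)=\sum_{l=0}^Kp_lt^{2l+1}$ be nonzero, and put $W=\max_l|p_l|\delta^{-2l-1}$. Then there are a model of this form in $\mathcal M(n,\mu)$ and a linear combination $f$ of the signs of its features such that*
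$$\|f-P(T)\|^2\le C_KW^2\big(\delta/n+\delta^{4K+6}\big).$$

*Proof.* Put $L=\lfloor n/(2K+2)\rfloor$ and $\beta_j=j\delta/(K+1)$ for $1\le j\le K+1$. With independent standard normals $U_1,\dots,U_L$, use the features
$$\frac{\beta_jT\pm U_i}{\sqrt{1+\beta_j^2}}.$$
Fill any remaining coordinates with independent standard normals. All features are standardized and have strength at most $m\delta\le\mu$.

The average of the signs of the $2L$ features with index $j$ is almost surely
$$V_j=\operatorname{sgn}(T)\,\frac1L\sum_i\mathbf 1\{|U_i|<\beta_j|T|\}.$$
Given $T$, it has mean $2\Phi(\beta_jT)-1$ and variance at most $\delta|T|/L$.

On the whole real line, $2\Phi(x)-1=\sum_{l\le K}d_lx^{2l+1}+O_K(|x|^{2K+3})$, with every $d_l\ne0$. The Vandermonde system
$$d_l\sum_jv_j\beta_j^{2l+1}=p_l\qquad(0\le l\le K)$$
has a solution with $|v_j|\le C_KW$. Then $f=\sum_jv_jV_j$ satisfies the stated bound.

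To make $\Sigma$ positive definite, replace each $Z_i$ by $\sqrt{1-\theta}\,Z_i+\sqrt\theta\,G_i$, with new independent standard normals $G_i$. The resulting predictor converges to $f$ in $L^2$ as $\theta\to0$. A sufficiently small $\theta$ therefore preserves the bound, with $C_K$ doubled. ∎

*Theorem 4(a).* Let $H\ge2$ be a large absolute constant, and suppose $H^5\mu^{-5/2}\le n\le\mu^{-5}$. Put $\delta=Hn^{-1/5}$ and $m=\mu/\delta$. Then $\delta\le m\le1/H$. Let
$$P(t)=\lambda t-\lambda^3t^3/3,\qquad \lambda=m/\sigma^2.\tag{17}$$
Taylor's theorem gives $\|P(T)-\eta(T)\|\le Cm^5$. Lemma 8, with $K=1$ and $W\le Cm^3/\delta^3$, gives
$$\|f-\eta(T)\|^2\le Cm^6\Big(\frac1{n\delta^5}+\delta^4+m^4\Big)\le CH^{-4}m^6.$$
For $H$ large enough, (4) and (16) yield $\|S-f\|^2\le\sigma^2-cm^6$. By (1), $J_b\ge m^2/\sigma^2+cm^6$. The relative gain is thus at least $cm^4=cH^{-4}(n\mu^5)^{4/5}$.

*Theorem 3(b).* Take $C_0\ge H^5$, and take $\mu_0$ so small that $\lfloor\mu^{-5}\rfloor\ge H^5\mu^{-5/2}$. Appending independent standard normal coordinates changes neither $J$ nor $J_b$. So the gain at $\tau=0$ can be made at least $c$ for every $n\ge\mu^{-5}$. Together with the preceding construction, this proves the claim.

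*Theorem 4(b).* Constants may now depend on $A$. Fix $K\ge1$ with $4K+1\ge A$. The maximum in the theorem is attained at some $k\le K$. If $z_k$ is at most a large constant, the bound $\Gamma\ge c$ suffices.

Otherwise $n\ge z_k\ge2K+2$, and we choose
$$\delta=\mu,\qquad \sigma^2=z_k^{-1/(k+1)},\qquad P(t)=\frac{\int_0^t(1-x^2)^k\,dx}{\int_0^1(1-x^2)^k\,dx}.$$
The polynomial $1-P$ has a zero of order $k+1$ at $1$, and $1-m\le\sigma^2$. Hence $\|S-P(T)\|^2\le C\sigma^{2k+2}=C/z_k$.

In Lemma 8 we have $W\le C\mu^{-2k-1}$ and $\mu^{4K+5}\le1/n$, so $\|f-P(T)\|^2\le C/z_k$ as well. Thus $J_b\ge cz_k-1$, while $J\le z_k^{1/(k+1)}$. Since $z_k$ is large, the gain is at least $cz_k^{k/(k+1)}$.

*Theorem 4(c).* For fixed $A\ge5$ and large $n$, we have $\mathcal M(n,n^{-1/A})\subset\mathcal M(n,\mu)$. Part (b) gives, for each $k$,
$$\liminf_{n\to\infty}\frac{\log\Gamma(n,\mu)}{\log n}\ge\frac k{k+1}\Big(1-\frac{4k+1}A\Big).$$
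Let $A\to\infty$ and then $k\to\infty$. ∎

### A.6 Proof of Theorem 5

Use the setting of Section A.5 with $m=\sqrt\mu$. Put $\beta=\sqrt\mu/2$ and $Y_j=U+j\beta T$ for $j\in\{\pm1,\pm2\}$. Then
$$Y_1-Y_{-1}=2\beta T,\qquad Y_2^3-Y_{-2}^3-2(Y_1^3-Y_{-1}^3)=12\beta^3T^3.$$
Since $\lambda/\beta\le C$, the polynomial (17) can be written as $P(T)=\sum_j\pi_j(Y_j)$, where the $\pi_j$ are cubics with bounded coefficients.

We quantize each $Y_j$ by companding (see Gray and Neuhoff, 1998). Let $L$ be the largest odd integer with $4L\le n$, and let $\Lambda(x)=1/(1+e^{-x})$. Use the thresholds $\Lambda^{-1}(i/(L+1))$ for $1\le i\le L$. One of them is $0$.

Let $\hat x$ be the threshold nearest to $x$ in the closed interval between $0$ and $x$. On that interval $\Lambda'\ge e^{-|x|}/4$, so $|x-\hat x|\le4e^{|x|}/L$. Consequently $f=\sum_j\pi_j(\hat Y_j)$ satisfies
$$\|f-P(T)\|\le\frac CL\sum_j\big\|(1+Y_j^2)e^{|Y_j|}\big\|\le\frac Cn.$$

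As features, take $L$ standardized copies of each $Y_j$, and fill the remaining coordinates with independent standard normals. Give the copies these $L$ thresholds, rescaled accordingly. Each feature has strength at most $2\beta m=\mu$, and $f$ is almost surely an affine function of the binary outputs.

Perturb the features as in Lemma 8 to make $\Sigma$ positive definite. Then $\|f-\eta(T)\|\le C/n+Cm^5$. By (4), this is smaller than $\|\zeta\|$ when $\mu_0$ is small and $n\ge C_0m^{-3}=C_0\mu^{-3/2}$ with $C_0$ large. Equations (16) and (1) now give $J_b>m^2/\sigma^2\ge J$. ∎
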